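# On a Finite-Sum Proof of the Lyapunov Criterion for Second-Moment Stability of Discrete-Time Linear Systems with General Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—For finite-dimensional discrete-time linear systems driven by an arbitrary stochastic process, Hosoe and Hagiwara characterized exponential second-moment stability, uniform in the initial time and in the past of the process, by a Lyapunov inequality. This paper gives a shorter proof of their theorem, including its description of the convergence rate. The Lyapunov matrix is a sum over a window of fixed finite length, and the inequality is the conditional expectation of a telescoping identity. No limit is taken. The same identity proves their second Lyapunov criterion, for essentially bounded coefficients, and the equivalence of uniform asymptotic and exponential stability.

**Index Terms**—Discrete-time linear systems, stochastic dynamics, second-moment stability, converse Lyapunov theorems.

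## I. Introduction

Random delays, component failures and fluctuating parameters all lead to linear models with random coefficient matrices. The stability of such models is commonly measured by the second moment of the state and certified by a Lyapunov inequality.

Inequalities of this kind were first developed for particular classes of coefficients, such as Markov jump systems [2], [3] and systems with independent and identically distributed (i.i.d.) coefficients [4]. Hosoe and Hagiwara [1] removed the restriction on the process. Their main result [1, Theorem 3] is a necessary and sufficient Lyapunov condition for exponential second-moment stability. It was later extended to nonlinear systems in [5].

The necessity proof in [1] follows the classical route through an infinite series. It shows that the conditional expectations of the partial sums are monotone and bounded, defines the Lyapunov matrix as a limit, and passes to that limit inside nested conditional expectations. Two further arguments are given for the companion results. Uniform asymptotic stability is treated by decomposing the initial state and iterating over blocks of time [1, Theorem 1]. Bounded coefficients are treated by building a second Lyapunov matrix from the first [1, Theorem 4]. We show that one finite sum can replace all three arguments.

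Finite sums are an established device in converse Lyapunov theory, and we do not claim the device as new. For deterministic systems, it appears in the adapted metrics of hyperbolic dynamics [6], in integral form in [7, Theorem 4.14], and in discrete time in the work of Geiselhart, Gielen, Lazar and Wirth [8]. Lyapunov matrices depending on finitely many modes or transition matrices are constructed for switched and Markov jump systems in [9], [10]. Finite-step sufficient conditions for non-Markovian systems are given in [11]. The closest of these to our argument are [8] and [10]. Our contribution is to apply the device sample by sample, before any expectation is taken. It then needs neither a Markov property nor bounded coefficients, and it serves both types of inequality in [1].

We have three aims: (i) a limit-free proof of the main theorem of [1] in its full generality, (ii) a derivation of the companion theorems from the same identity, and (iii) a Lyapunov matrix that depends on only finitely many samples of the process.

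Section II describes the systems and the stability notions. Section III proves the two Lyapunov criteria. The relations among the stability notions are consequences of that proof, so they come afterward, in Section IV. Section V gives two examples. No result from the literature is used in the proofs beyond the basic rules of conditional expectation.

As for notation, $\mathbf R$, $\mathbf Z$ and $\mathbf N_0$ are the real numbers, the integers and the non-negative integers. The set $\mathbf S^{n\times n}$ consists of the symmetric $n\times n$ matrices, ordered by positive semidefiniteness. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm.

## II. Systems with General Stochastic Dynamics and Second-Moment Stability

### A. System Description

Let $\xi=(\xi_k)_{k\in\mathbf Z}$ be any $\mathbf R^Z$-valued stochastic process, and let $A:\mathbf R^Z\to\mathbf R^{n\times n}$ be Borel measurable. We study

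$$
x_{k+1}=A_kx_k,\qquad A_k:=A(\xi_k). \tag{1}
$$

For $k\in\mathbf Z$ and $j\in\mathbf N_0$, define positive semidefinite random matrices by

$$
G_{k,0}:=I,\qquad G_{k,j+1}:=A_k^TG_{k+1,j}A_k. \tag{2}
$$

Then $G_{k,j}$ is a function of $\xi_k,\dots,\xi_{k+j-1}$ whose form does not depend on $k$, and

$$
\|x_{k+j}\|^2=x_k^TG_{k,j}x_k. \tag{3}
$$

### B. Initial Conditions and Conditional Expectation

The setting is that of [1]. An initial condition at time $k$ consists of a deterministic state $x_k$ and a past $(\xi_t)_{t<k}$ in the support of the process. We write $E_k$ for the conditional expectation given this past. The symbols $E_0[\cdot]$ and $E_0[\cdot\,|\,\mathcal F_k]$ of [1] thus become $E_{k_0}[\cdot]$ and $E_{k+1}[\cdot]$.

As in [1], the conditional laws are consistent in time. Under an initial condition at time $k$, the past at a time $t\ge k$ almost surely lies in the support, and $E_t$ is the conditional expectation given that past. Besides linearity and monotonicity, we use only the rules

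$$
E_k[B^TXB]=B^TE_k[X]B\qquad\text{if $B$ is determined by }(\xi_t)_{t<k}, \tag{4}
$$

$$
E_k\big[E_t[X]\big]=E_k[X]\qquad(t\ge k), \tag{5}
$$

for integrable matrices or non-negative scalars $X$.

Every inequality below is required for all $k$ and all pasts in the support, with constants independent of both. The label "a.s." means almost surely under each initial condition at time $k$. An inequality on a conditional expectation includes the requirement that the expectation exists. The proofs are unchanged if "all pasts" is read throughout as "almost all pasts".

### C. Stability Notions

**Definition 1 (Exponential Stability).** System (1) is exponentially stable in the second moment if, for some $a>0$ and $\lambda\in(0,1)$, we have $E_k[\|x_{k+j}\|^2]\le a\lambda^{2j}\|x_k\|^2$ for all $x_k\in\mathbf R^n$ and $j\in\mathbf N_0$. By (3), this reads

$$
E_k[G_{k,j}]\le a\lambda^{2j}I\qquad(j\in\mathbf N_0). \tag{6}
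$$

By (3) and homogeneity in $x_k$, the other uniform notions of [1] take the following form.

**Definition 2 (Uniform Asymptotic Stability).** In the second moment, system (1) is

- *uniformly stable* if there is $c>0$ with $E_k[G_{k,j}]\le cI$ for all $j\in\mathbf N_0$;
- *uniformly attractive* if for each $\epsilon>0$ there is $K$ with $E_k[G_{k,j}]\le\epsilon I$ for all $j\ge K$;
- *uniformly asymptotically stable* if it has both properties.

The standing Assumption 1 of [1] bounds the conditional second moments of the entries of $A_k$ by a constant that may depend on $k$. It follows from (6) with $j=1$, so we need not impose it in the theorems.

## III. Lyapunov Inequalities

### A. General Stochastic Systems

For a Borel map $P:(\mathbf R^Z)^{\mathbf N_0}\to\mathbf S^{n\times n}$, write $P_k:=P(\xi_k,\xi_{k+1},\dots)$. The equivalence in the next theorem is [1, Theorem 3].

**Theorem 1.** For system (1), conditions 1) and 2) below are equivalent.

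1) Exponential stability in the second moment holds.

2) For some $\underline\epsilon,\overline\epsilon>0$, $\mu\in(0,1)$ and Borel map $P$,

$$
\underline\epsilon I\le E_k[P_k]\le\overline\epsilon I, \tag{7}
$$

$$
E_k\big[\mu^2P_k-A_k^TE_{k+1}[P_{k+1}]A_k\big]\ge0. \tag{8}
$$

More precisely, 2) gives (6) with $\lambda=\mu$. Conversely, (6) gives 2) for every $\mu\in(\lambda,1)$, with a map $P$ depending on finitely many of its arguments.

*Proof:*

2⇒1: Start the system at $k_0$ and put $V_k:=x_k^TE_k[P_k]x_k\ge0$. Since $x_k$ is determined by the past at time $k$, (4) and (8) give $E_k[V_{k+1}]\le\mu^2V_k$. Applying $E_{k_0}$, iterating, and using (7) at both ends, we obtain

$$
\underline\epsilon\,E_{k_0}[\|x_k\|^2]\le E_{k_0}[V_k]\le\mu^{2(k-k_0)}V_{k_0}\le\overline\epsilon\,\mu^{2(k-k_0)}\|x_{k_0}\|^2.
$$

1⇒2: Given $\mu\in(\lambda,1)$, choose $N\ge1$ with $a\lambda^{2N}\le\mu^{2N}$, and set

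$$
P_k:=\sum_{j=0}^{N-1}\mu^{-2j}G_{k,j}. \tag{9}
$$

This is a fixed Borel function of $\xi_k,\dots,\xi_{k+N-2}$, and (6) gives $I\le E_k[P_k]\le aNI$. By (2), the sum telescopes:

$$
\mu^2P_k-A_k^TP_{k+1}A_k=\mu^2\big(I-\mu^{-2N}G_{k,N}\big). \tag{10}
$$

Apply $E_k$. By (4) and (5), the left side becomes the left side of (8). By (6) and the choice of $N$, the right side becomes positive semidefinite. ∎

In particular, the infimum of the feasible $\mu$ equals the infimum of the rates $\lambda$ in (6), which is the rate equality of [1].

The part 2⇒1 is the usual Lyapunov argument, also used in [1]. The simplification lies in 1⇒2. The partial sums in [1] all stop at a common terminal time. Their length therefore varies with $k$, and they define a single map $P$ only in the limit. In (9), the length is fixed and the terminal time moves with $k$. This creates one extra term, $G_{k,N}$, which stability controls directly.

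### B. Systems with Essentially Bounded Coefficients

The second criterion of [1] keeps $A_k$ outside the expectation. It results from applying $E_{k+1}$, instead of $E_k$, to (10). For a Borel map $R$ of the same kind as $P$, write $R_k:=R(\xi_k,\xi_{k+1},\dots)$. As in [1], $R_k$ is understood to be integrable under each initial condition at time $k$.

**Theorem 2.** For system (1), conditions 1) and 2) below are equivalent.

1) Exponential stability in the second moment holds, and $\|A_k\|\le b$ a.s. for some constant $b$.

2) For some $\underline\epsilon,\overline\epsilon,\epsilon>0$, $\mu\in(0,1)$ and Borel map $R$,

$$
\underline\epsilon I\le E_{k+1}[R_k]\le\overline\epsilon I\quad\text{a.s.}, \tag{11}
$$

$$
\mu^2E_{k+1}[R_k]-A_k^TE_{k+1}[R_{k+1}]A_k\ge\epsilon I\quad\text{a.s.} \tag{12}
$$

The relation between $\lambda$ and $\mu$ is as in Theorem 1.

*Proof:*

2⇒1: Applying $E_k$ to (11) and (12) gives (7) and (8) with $P=R$, so Theorem 1 yields (6) with $\lambda=\mu$. Moreover, (7) at time $k+1$, together with (11) and (12), gives $\underline\epsilon A_k^TA_k\le\mu^2\overline\epsilon I$ a.s.

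1⇒2: Put $a':=\max\{1,ab^2\lambda^{-2}\}$. By (2), (4) and (6),

$$
E_{k+1}[G_{k,j}]=A_k^TE_{k+1}[G_{k+1,j-1}]A_k\le a'\lambda^{2j}I\quad\text{a.s.}\qquad(j\ge1).
$$

Given $\mu\in(\lambda,1)$, choose $N\ge1$ with $a'\lambda^{2N}\le\mu^{2N}/2$, and let $R_k$ be the sum (9). Then $I\le E_{k+1}[R_k]\le a'NI$ a.s. Applying $E_{k+1}$ to (10) gives (12) with $\epsilon=\mu^2/2$. ∎

Theorems 1 and 2 together contain [1, Theorem 4], which says that the two criteria agree for essentially bounded coefficients. Theorem 2 also shows that this boundedness is necessary for the second criterion.

**Remark 1.** The versions without a rate parameter [1, Lemmas 3 and 4] follow at once. Both (8) and (12) have a left side of the form $\mu^2Q-D$, with $\underline\epsilon I\le Q\le\overline\epsilon I$ and $D\ge0$. If $\mu^2Q-D\ge0$, then $Q-D\ge(1-\mu^2)\underline\epsilon I$. Conversely, if $Q-D\ge\epsilon I$ with $\epsilon>0$, then $\epsilon\le\overline\epsilon$, and $\mu^2:=1-\epsilon/(2\overline\epsilon)\in(0,1)$ satisfies $\mu^2Q-D\ge(\epsilon/2)I$.

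## IV. Relations of Stability Notions

The construction (9) uses only finitely many of the bounds (6). It therefore also proves [1, Theorem 1], which is the equivalence of the first two conditions below.

**Theorem 3.** For system (1), conditions 1)–3) below are equivalent.

1) Uniform asymptotic stability in the second moment holds.

2) Exponential stability in the second moment holds.

3) For some $N\ge1$, $c>0$ and $\mu\in(0,1)$,

$$
E_k[G_{k,j}]\le cI\quad(0\le j<N),\qquad E_k[G_{k,N}]\le\mu^{2N}I. \tag{13}
$$

*Proof:*

2⇒1: Both properties in Definition 2 can be read off from (6).

1⇒3: Uniform stability supplies $c$. Uniform attractivity supplies $N\ge1$ with $E_k[G_{k,N}]\le I/2$. Take $\mu:=2^{-1/(2N)}$.

3⇒2: The sum (9) satisfies $I\le E_k[P_k]\le cN\mu^{-2N}I$, and applying $E_k$ to (10) gives (8). Theorem 1 now applies. ∎

Uniform stability was needed only for the first $N$ steps, and there a one-step bound can replace it.

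**Corollary 1.** Suppose $E_k[A_k^TA_k]\le mI$ for a constant $m\ge1$. Then uniform attractivity alone implies exponential stability in the second moment, and hence uniform asymptotic stability.

*Proof:* By (2), (4) and (5), we have $E_k[G_{k,j+1}]=E_k\big[A_k^TE_{k+1}[G_{k+1,j}]A_k\big]$. Induction on $j$ gives $E_k[G_{k,j}]\le m^jI$. With $N$ and $\mu$ chosen as in 1⇒3 above, (13) holds with $c=m^N$. ∎

If $\xi$ is stationary, so that its conditional laws are shift invariant, the constant in Assumption 1 of [1] can be taken independent of $k$. Corollary 1 thus contains [1, Theorem 2].

## V. Selected Examples

Both examples are scalar, with $A(\xi_k)=\xi_k$.

### A. An I.I.D. Process

Let the $\xi_k$ be i.i.d., equal to $2$ with probability $1/8$ and to $0$ otherwise. Then $E_k[G_{k,j}]=2^{-j}$, so (6) holds with $a=1$ and $\lambda^2=1/2$.

For every $\mu\in(\lambda,1)$, the infinite series $\sum_{j\ge0}\mu^{-2j}G_{k,j}$ is essentially unbounded. It diverges on the path $(2,2,\dots)$, which lies in the support. To obtain a finite-valued map, one must redefine the series on a null set. (The nonlinear theorem in [5] allows its Lyapunov matrix to have infinite entries.) The sum (9) is always finite, and here it is simply $P=1$, with $N=1$.

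### B. A Deterministic Process

Under (13), the matrix (9) depends on at most $N-1$ consecutive samples. This number cannot be reduced in general.

Fix $N\ge2$, and let $\xi_k=1$ for $0\le k\le N-2$ and $\xi_k=0$ otherwise. Then $G_{k,j}\le1$ and $G_{k,N}=0$, so (13) holds. Suppose a map $P$ satisfying (7) and (8) depended only on its first $N-2$ arguments. These arguments all equal $1$ at both $k=0$ and $k=1$, so $P_0=P_1>0$. But (8) at $k=0$ requires $\mu^2P_0\ge P_1$, which is impossible for $\mu<1$.

## VI. Conclusion

We proved the Lyapunov criterion of Hosoe and Hagiwara, with its convergence rate, from the finite sum (9) and the identity (10). Conditioning that identity on the past gives the criterion for general stochastic dynamics. Conditioning it on the past and the present gives the criterion for essentially bounded coefficients. Since the sum involves only finitely many steps, it also shows that uniform asymptotic stability in the second moment implies exponential stability.
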